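\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eul}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\RP}{\mathcal R_{L,P}}
\newcommand{\RD}{\mathcal R_{L,D}}
\newcommand{\RB}{\mathcal R^*_{L,P}}
\newcommand{\cmul}{C_{\mathrm{mul}}}
\newcommand{\cadd}{C_{\mathrm{add}}}
\newcommand{\cemb}{C_{\mathrm{emb}}}
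\newcommand{\norm}[1]{\Vert #1\Vert}

\title{A short proof of the learning rates\\ for self-regularized methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sch\"olpple, Liu, and Steinwart proved fast learning rates for all self-regularized
learning methods, a class that contains gradient descent, mirror descent, and proximal
point algorithms. We give a short and self-contained proof of their theorem. The
intermediate value theorem places a predictor with small empirical risk in a
deterministic ball, and one elementary exponential moment bound controls this ball. The
proof needs no auxiliary regularized estimator, no Talagrand inequality, no peeling, and
no fixed point equation. It also gives slightly more than the original statement: the
loss may be non-convex, and the self-regularization constants enter sublinearly.
\end{abstract}

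\section{Introduction}

An iterative algorithm such as gradient descent turns a data set $D$ into a whole family
of predictors $f_{D,t}$ in some function space $F$, where $t$ is, for example, the
stopping time. Sch\"olpple, Liu, and Steinwart \cite{SLS} call such a family
\emph{self-regularized} if it is rich enough and satisfies
\[
 \norm{f_{D,t}}_F\le \cmul\norm f_F+\cadd
\]
for every $f\in F$ that has the same empirical risk as $f_{D,t}$. They verify this
property for a range of algorithms. Their main result \cite[Theorem~9]{SLS} says that it
suffices for fast, and in several cases minimax optimal, learning rates.\footnote{Our
numbering refers to the version of \cite{SLS} that treats mirror descent and the proximal
point algorithm. Theorem~9 is the second theorem in its Section~4. We do not revisit the
examples of \cite{SLS} or the slower rates of its Theorem~8.}

The proof in \cite{SLS}, which is the only one we know, goes through regularized
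empirical risk minimization (RERM). It constructs an auxiliary RERM solution and shows
that some $f_{D,t}$ is an approximate RERM solution with a random accuracy. It then
extends the oracle inequality \cite[Theorem~7.20]{SC} to random accuracies and applies the
extension twice. This route rests on Talagrand's inequality, peeling, and bounds for local
Rademacher averages.

In this work we prove the theorem directly, with two simplifications.

First, self-regularization can be used against any competitor. For every $f\in F$, some
$f_{D,t}$ fits the data almost as well as $f$ and has norm at most
$\cmul(\norm f_F+2\cadd)$. The statistical analysis therefore only has to deal with one
ball, whose radius does not depend on the data.

Second, on this ball we subtract a multiple of the second moment \emph{inside} the
supremum of the empirical process, as in the offset method of \cite{LRS}. A short
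induction on the sample size bounds the logarithmic exponential moment of such a supremum
by the expectation of a similar one. Symmetrization and one chaining sum then finish the
argument. Beyond basic analysis and measure theory, we quote only Hoeffding's inequality
for random signs and Aumann's measurable selection theorem.

Section~\ref{sec:prelims} fixes the notation and states these two tools.
Section~\ref{sec:selfreg} recalls self-regularization and states the comparison lemma.
Section~\ref{sec:stat} presents the statistical results and relates them to earlier work.
All proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelims}

We work in the setting of \cite{SLS}. Let $X$ be a measurable space, $Y\subset\R$ be
measurable, and $P$ be a distribution on $Z:=X\times Y$ with marginal $P_X$ on $X$. For a
data set $D=(z_1,\dots,z_n)\in Z^n$ and $h:Z\to\R$ we abbreviate
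\[
 Ph:=\int h\,\mathrm dP,\qquad P_Dh:=\frac1n\sum_{i=1}^nh(z_i),\qquad
 \norm h_D:=(P_Dh^2)^{1/2}.
\]
Random data sets have the law $P^n$, and the product $\sigma$-algebra on $Z^n$ may be
enlarged, for instance by completion. We write $\mathcal L_\infty(X)$ for the bounded
measurable functions on $X$.

\medskip\noindent{\bf Loss function.}
A loss is a measurable map $L:X\times Y\times\R\to[0,\infty)$. It is \emph{continuous} if
it is continuous in the last argument. It is \emph{locally Lipschitz continuous} if on
every bounded interval the maps $L(x,y,\cdot)$ have a common Lipschitz constant. For fixed
$M>0$ let $\hat s:=\max\{-M,\min\{M,s\}\}$. The loss is \emph{clippable} at $M$ if
$L(x,y,\hat s)\le L(x,y,s)$ for all $x,y,s$. The \emph{growth condition} with constants
$B,q\ge1$ reads
\begin{equation}\label{eq:growth}
 L(x,y,s)\le B(1+|s|^q),\qquad (x,y)\in Z,\ s\in\R .
\end{equation}

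\medskip\noindent{\bf Risks.}
For measurable $f:X\to\R$ put $(L\circ f)(x,y):=L(x,y,f(x))$. The risk and the empirical
risk of $f$ are $\RP(f):=P(L\circ f)$ and $\RD(f):=P_D(L\circ f)$. The Bayes risk $\RB$ is
the infimum of $\RP$ over all measurable functions, and a function attaining it is a Bayes
decision function. The growth condition is \emph{asymptotically exact} if for some
$c\in(0,1]$
\begin{equation}\label{eq:exact}
 \RP(f)\ge c\norm f_{L_q(P_X)}^q-c^{-1},\qquad f\in\mathcal L_\infty(X).
\end{equation}

\medskip\noindent{\bf Function spaces.}
Throughout, $F\subset\mathcal L_\infty(X)$ is a separable reproducing kernel Banach space
(RKBS), that is, a separable Banach space of functions with continuous point evaluations.
Its closed unit ball is $B_F$. Convergence in $F$ implies pointwise convergence, so $\RD$
is continuous on $F$ whenever $L$ is continuous. The map $(x,f)\mapsto f(x)$ is measurable
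in $x$ and continuous in $f$, and hence jointly measurable by separability.

\medskip\noindent{\bf Approximation.}
The approximation properties of $F$ are described as follows.

\begin{assumption}[Approximation error (AE)]
The loss $L$ is continuous, \eqref{eq:growth} holds, and $F$ is dense in $L_q(P_X)$. For
some $\beta\in(0,1]$ and $c_\beta>0$ we have
\begin{equation}\label{eq:AE}
 \inf_{f\in F}\bigl(\lambda\norm f_F^2+\RP(f)\bigr)-\inf_{f\in F}\RP(f)
 \le c_\beta\lambda^\beta,\qquad\lambda\in[0,1].
\end{equation}
\end{assumption}

If (AE) holds and there is a bounded Bayes decision function $f^*$, then
\begin{equation}\label{eq:dense}
 \inf_{f\in F}\RP(f)=\RB .
\end{equation}
Indeed, take $f_k\in F$ with $f_k\to f^*$ in $L_q(P_X)$. A subsequence converges almost
surely and is dominated by a function in $L_q(P_X)$. Along it, $\RP(f_k)\to\RP(f^*)$ by
\eqref{eq:growth} and dominated convergence.

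\medskip\noindent{\bf Complexity measures.}
For a non-empty set $\cH$ of functions on $Z$ and $i\ge1$, the $i$-th empirical entropy
number is
\[
 e_i(\cH,D):=\inf_{h_1,\dots,h_{2^{i-1}}\in\cH}\ \sup_{h\in\cH}\ \min_j\norm{h-h_j}_D .
\]
If $\cH$ is a countable set of measurable functions, this is measurable in $D$. Passing to
a $\norm\cdot_D$-dense subset leaves it unchanged, and applying an $\ell$-Lipschitz map to
$\cH$ increases it at most by the factor $\ell$. We view functions on $X$ as functions on
$Z$. Then $e_i(B_F,D)$ is the number denoted by $e_i(\mathrm{id}:F\to L_2(\mathrm D_X))$
in \cite{SLS}.

\medskip\noindent{\bf Tools.}
Let $\xi=(\xi_1,\dots,\xi_n)$ be a vector of independent, uniformly distributed signs, and
let $|\cdot|$ be the Euclidean norm. Hoeffding's inequality \cite{Hoeffding} states that
\begin{equation}\label{eq:hoeffding}
 \Pr\bigl(\langle\xi,u\rangle^2>s|u|^2\bigr)\le2\eul^{-s/2},\qquad u\in\R^n,\ s>0 .
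\end{equation}
Aumann's theorem \cite{Aumann} concerns a probability space $(\Omega,\Sigma,\mu)$, a
Polish space $T$, and a product measurable set $G\subset\Omega\times T$ whose sections
$\{t:(\omega,t)\in G\}$ are all non-empty. It provides a measurable map
$\omega\mapsto t_\omega$ with $(\omega,t_\omega)\in G$ for $\mu$-almost all $\omega$. We
also use the elementary bound
\begin{equation}\label{eq:exp}
 \eul^s\le1+s+s^2,\qquad s\le1 .
\end{equation}

\section{Self-Regularization: Definition and a Comparison Lemma}\label{sec:selfreg}

In this section we recall \cite[Definition~1]{SLS} and state the one consequence of it
that the statistical analysis needs.

\begin{definition}[Self-regularized learning]\label{def:selfreg}
Let $L$ be continuous, $T$ be a path-connected Polish space, $\cmul\ge1$, and $\cadd\ge0$.
A parametrized learning method $(D,t)\mapsto f_{D,t}$ is
\emph{$(\cmul,\cadd)$-self-regularized in $F$} if the following hold for all $n\ge1$ and
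$D\in Z^n$:
\begin{enumerate}[a),nosep]
\item The method is a measurable map $Z^n\times T\to F$.
\item The empirical risk $\RD(f_{D,t})$ depends continuously on $t$.
\item Some $t_0\in T$ satisfies $\RD(f_{D,t_0})\ge\RD(0)$ and $\norm{f_{D,t_0}}_F\le\cadd$.
\item $\inf_{t\in T}\RD(f_{D,t})=\inf_{f\in F}\RD(f)$.
\item If $t\in T$ and $f\in F$ satisfy $\RD(f)=\RD(f_{D,t})$, then
      $\norm{f_{D,t}}_F\le\cmul\norm f_F+\cadd$.
\end{enumerate}
\end{definition}

Condition e) only speaks about competitors whose empirical risk is attained exactly by the
method. The following lemma removes this restriction.

\begin{lemma}\label{lem:compare}
Consider a $(\cmul,\cadd)$-self-regularized method in $F$, and let $n\ge1$ and $\eps>0$.
\begin{enumerate}[a)]
\item For all $D\in Z^n$ and $f\in F$ there is a $t\in T$ with
\[
 \RD(f_{D,t})\le\RD(f)+\eps\qquad\text{and}\qquad
 \norm{f_{D,t}}_F\le\cmul(\norm f_F+2\cadd).
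\]
\item For all $s>0$ there is a measurable map $D\mapsto t_D$ such that, for $P^n$-almost
all $D$, the parameter $t=t_D$ satisfies
\begin{equation}\label{eq:select}
 \RD(f_{D,t})\le\inf_{f\in sB_F}\RD(f)+2\eps\qquad\text{and}\qquad
 \norm{f_{D,t}}_F\le\cmul(s+2\cadd).
\end{equation}
\end{enumerate}
\end{lemma}

In other words, a self-regularized method competes with empirical risk minimization over
any ball, while staying in a larger ball of deterministic radius.

\section{Statistical Analysis: Learning Rates}\label{sec:stat}

This section contains two results. The first is a uniform deviation bound, which makes no
reference to losses or algorithms. The second is the main theorem.

\begin{proposition}\label{prop:uniform}
For every $\gamma\in(0,1)$ there is a constant $c_\gamma$ with the following property. Let
$n\ge1$ and $b>0$, and let $\cH$ be a non-empty countable set of measurable functions
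$Z\to[-\frac16,\frac16]$ such that
\[
 \E_{D\sim P^n}\,e_i(\cH,D)\le b\,i^{-\frac1{2\gamma}},\qquad i\ge1 .
\]
Then for all $\tau>0$ we have, with probability at least $1-\eul^{-\tau}$,
\begin{equation}\label{eq:uniform}
 n\sup_{h\in\cH}\bigl(Ph-P_Dh-6Ph^2\bigr)
 \le\tau+c_\gamma\Bigl(1+(nb^2)^{\frac\gamma{1+\gamma}}\Bigr).
\end{equation}
\end{proposition}

The term $6Ph^2$ will be absorbed by a variance bound, which is part of the next
assumption. This is the assumption of the same name in \cite{SLS}, except that we do not
require $L$ to be convex.

\begin{assumption}[Loss and distribution (LP)]
The loss $L$ is locally Lipschitz continuous and clippable at $M>0$. It satisfies
\eqref{eq:growth}, and $L(x,y,s)\le B$ whenever $|s|\le M$. There is a Bayes decision
function $f^*:X\to[-M,M]$. For some $\vt\in[0,1]$ and $V\ge B^{2-\vt}$, the excess losses
$h_f:=L\circ f-L\circ f^*$ satisfy
\begin{equation}\label{eq:variance}
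 Ph_{\hat f}^2\le V\,(Ph_{\hat f})^\vt\qquad\text{for all measurable }f:X\to\R .
\end{equation}
\end{assumption}

\begin{theorem}\label{thm:main}
Let $F\subset\mathcal L_\infty(X)$ be a separable RKBS, and let \emph{(LP)} and
\emph{(AE)} hold. Suppose that for some $\zeta\in(0,1]$ and $\cemb\ge1$
\begin{equation}\label{eq:embedding}
 \norm f_{L_\infty(P_X)}\le\cemb\norm f_{L_q(P_X)}^{1-\zeta}\norm f_F^\zeta,
 \qquad f\in F,
\end{equation}
and that \eqref{eq:exact} holds if $\zeta<1$. Suppose also that for some $\gamma\in(0,1)$
and $a\ge1$
\begin{equation}\label{eq:entropy}
 \E_{D\sim P^n}\,e_i(B_F,D)\le a\,i^{-\frac1{2\gamma}},\qquad i,n\ge1 .
\end{equation}
Put $\kappa:=2\gamma/(1+\gamma)<1$ and $\alpha:=\min\{\alpha_1,\alpha_2\}$, where
\[
 \alpha_1:=\frac{2\beta}{\beta(2-\zeta q)+\zeta q},\qquad
 \alpha_2:=\frac{\beta}{\beta(2-\gamma-\vt+\gamma\vt)+\gamma}.
\]
Then there are constants $K_0,K\ge1$ with the following property. For every
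$(\cmul,\cadd)$-self-regularized method in $F$ and every $n\ge1$ there is a measurable map
$D\mapsto t_D$ such that for all $\tau\ge1$ we have, with probability at least
$1-2\eul^{-\tau}$,
\begin{align}
 \RP(\hat f_{D,t_D})-\RB
 &\le K_0\,(\tau+\sigma^\kappa)\,n^{-\alpha}\label{eq:strong}\\
 &<K\cmul\,\tau\,n^{-\alpha}+\cmul\cadd\,n^{-\alpha\frac{1+\beta}{2\beta}},\label{eq:main}
\end{align}
where $\sigma:=\cmul\bigl(1+\cadd\,n^{-\alpha\frac{1-\beta}{2\beta}}\bigr)$. Moreover,
$\alpha=\alpha_2$ if
\begin{equation}\label{eq:range}
 (1-\beta)\zeta q\le2\gamma+2\beta(1-\gamma)(1-\vt),
\end{equation}
and in particular if $\zeta\le2\gamma/q$.
\end{theorem}

Theorem~9 of \cite{SLS} is the bound \eqref{eq:main} for convex $L$, with an additional
factor $6$ in the last term and with probability $1-6\eul^{-\tau}$, together with the
assertion on $\alpha_2$. It is thus contained in Theorem~\ref{thm:main}. As there, the
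constants depend neither on the method nor on $\cmul$, $\cadd$, $n$, or $\tau$, and $t_D$
does not depend on $\tau$. We refer to \cite[Section~4]{SLS} for the optimality of the
rates and for a comparison with earlier ones, such as those of \cite{HL} for gradient
descent in Hilbert spaces.

Let us now relate the proof to earlier work. Table~\ref{tab:compare} shows which parts of
the original argument are replaced. Several ingredients are retained. Matching empirical
risks by the intermediate value theorem and selecting $t_D$ by Aumann's theorem both come
from \cite[Theorem~14]{SLS}, where the risk being matched is that of an RERM solution. Our
supremum bound for the comparator is the argument of \cite[Lemma~15]{SLS}. Splitting its
excess loss into a clipped part and a non-negative remainder comes from the proof of
\cite[Theorem~7.20]{SC}. All of these steps are proved below.

The idea of stopping once the empirical risk is comparable to that of a reference function,
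while the iterates are still in a fixed ball, was used by Va\v{s}kevi\v{c}ius, Kanade, and
Rebeschini \cite{VKR} for mirror descent with the least squares loss. Related deterministic
comparisons for first-order methods are developed in \cite{PZTT}.

Shifted and offset processes as a substitute for localization go back at least to
\cite{Wegkamp,LM,LRS}, see also \cite{ZH}. Our symmetrization step and our use of chaining
\cite{Dudley} with a quadratic offset follow the pattern of Liang, Rakhlin, and Sridharan
\cite{LRS}. The result closest to Proposition~\ref{prop:uniform} that we know is due to
Kanade, Rebeschini, and Va\v{s}kevi\v{c}ius \cite[Proposition~3.1]{KRV}. They replace
Talagrand's inequality by an exponential moment bound for offset multiplier processes,
which they derive from an exponential Efron--Stein inequality, cf.~\cite{BLM}.
Lemma~\ref{lem:mgf} plays this role here. Its proof is the tensorization argument familiar
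from the infimum convolution inequalities of Maurey \cite{Maurey} and Samson \cite{Samson},
and we claim no novelty for that technique.

\begin{table}[htb]
\small\centering
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Step & Proof in \cite{SLS} & This work\\
\midrule
Choice of $t_D$ & Auxiliary RERM solution and random accuracy (Lemma~13, Theorem~14)
 & Intermediate value theorem (Lemma~\ref{lem:compare})\\[2pt]
Concentration & Talagrand's inequality and peeling (Supplement~B)
 & Induction on $n$ (Lemma~\ref{lem:mgf})\\[2pt]
Complexity & \cite[Theorem~7.16]{SC} and an implicit inequality (Theorem~16)
 & One chaining sum (Proposition~\ref{prop:uniform})\\[2pt]
Rate & Optimization over $\lambda$ (Lemmas~17, C.1)
 & The two inequalities \eqref{eq:scales}\\[2pt]
Conclusion & Corollary~18, applied twice
 & Proposition~\ref{prop:uniform}, applied once\\
\bottomrule
\end{tabularx}
\caption{The steps of the two proofs.}\label{tab:compare}
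\end{table}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section \ref{sec:selfreg} -- The Comparison Lemma}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
a) Put $\theta:=\RD(f)+\eps$ and take $t_0$ from Definition~\ref{def:selfreg}. If
$\RD(f_{D,t_0})\le\theta$, then $t:=t_0$ works. Otherwise, condition d) gives
\[
 \inf_{t\in T}\RD(f_{D,t})\le\RD(f)<\theta<\RD(f_{D,t_0}).
\]
We apply the intermediate value theorem twice. On the connected space $T$ it yields a $t$
with $\RD(f_{D,t})=\theta$. On the segment from $f$ to $f_{D,t_0}$ it yields a $g\in F$
with $\RD(g)=\theta$. Since $\norm g_F\le\norm f_F+\cadd$ and $\cmul\ge1$, condition e)
shows
\[
 \norm{f_{D,t}}_F\le\cmul\norm g_F+\cadd\le\cmul(\norm f_F+2\cadd).
\]

b) The infimum in \eqref{eq:select} can be taken over a countable dense subset of $sB_F$.
Hence the pairs $(D,t)$ satisfying \eqref{eq:select} form a product measurable set. Its
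sections are non-empty by part a), applied to an $\eps$-minimizer of $\RD$ on $sB_F$.
Aumann's theorem gives the assertion.
\end{proof}

\subsection{Proofs for Section \ref{sec:stat} -- Proposition \ref{prop:uniform}}

We begin with the lemma that turns an exponential moment into an expectation. In this
subsection, $z_1,z_1',z_2,z_2',\dots$ are independent with law $P$, and the signs $\xi_i$
are independent of them.

\begin{lemma}\label{lem:mgf}
Let $\cG$ be a non-empty, countable, and uniformly bounded set of measurable functions on
$Z$ with $g(z)-g(z')\le1$ for all $g\in\cG$ and $z,z'\in Z$. Define
\[
 \tilde g(z):=g(z)+\int\bigl(g(z)-g(z')\bigr)^2\,\mathrm dP(z').
\]
Then for all $n\ge1$ we have
\[
 \ln\E\exp\Bigl(\sup_{g\in\cG}\sum_{i=1}^ng(z_i)\Bigr)
 \le\E\sup_{g\in\cG}\sum_{i=1}^n\tilde g(z_i).
\]
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $\cG$ is finite. We show by induction on $n$
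that for every $\psi:\cG\to\R$
\begin{equation}\label{eq:induction}
 \ln\E\exp\max_g\Bigl(\psi(g)+\sum_{i=1}^ng(z_i)\Bigr)
 \le\E\max_g\Bigl(\psi(g)+\sum_{i=1}^n\tilde g(z_i)\Bigr).
\end{equation}

For $n=1$ put $U(z):=\max_g(\psi(g)+g(z))$. If $g$ attains the maximum at $z$, then
\begin{equation}\label{eq:maximizer}
 U(z)-U(z')\le g(z)-g(z')\le1,\qquad z'\in Z .
\end{equation}
In particular $U-PU\le1$, so \eqref{eq:exp} gives
$\ln P\eul^U\le PU+\operatorname{Var}U$. By symmetry we have
$\operatorname{Var}U=\frac12\E(U(z_1)-U(z_1'))^2=\E(U(z_1)-U(z_1'))_+^2$. Therefore
\[
 \ln P\eul^U
 \le\int\Bigl(U(z)+\int\bigl(U(z)-U(z')\bigr)_+^2\,\mathrm dP(z')\Bigr)\mathrm dP(z).
\]
By \eqref{eq:maximizer}, the outer integrand is at most $\psi(g)+\tilde g(z)$ for the
maximizer $g$ at $z$. This proves \eqref{eq:induction} for $n=1$.

For $n\ge2$ let $\E_{<n}$ and $\E_n$ denote integration over $(z_1,\dots,z_{n-1})$ and over
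$z_n$, and put
\[
 U:=\max_g\Bigl(\psi(g)+\sum_{i<n}\tilde g(z_i)+g(z_n)\Bigr),\qquad
 \Lambda:=\ln\E_n\eul^U .
\]
For fixed $z_n$ we apply the induction hypothesis to $g\mapsto\psi(g)+g(z_n)$. It bounds
the left-hand side of \eqref{eq:induction} by $\ln\E_n\exp(\E_{<n}U)$. This is at most
$\E_{<n}\Lambda$, because Jensen's inequality gives
\[
 \E_n\exp\bigl(\E_{<n}(U-\Lambda)\bigr)\le\E_{<n}\E_n\eul^{U-\Lambda}=1 .
\]
Finally, the case $n=1$, applied to $g\mapsto\psi(g)+\sum_{i<n}\tilde g(z_i)$, shows
$\Lambda\le\E_n\max_g\bigl(\psi(g)+\sum_{i\le n}\tilde g(z_i)\bigr)$. Applying $\E_{<n}$
completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:uniform}]
Let $S$ be the left-hand side of \eqref{eq:uniform} and
$m:=\lceil(nb^2)^{\gamma/(1+\gamma)}\rceil$. By Markov's inequality it suffices to show
$\ln\E\eul^S\le c_\gamma m$.

\medskip\noindent\textbf{Symmetrization.}
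We have $S=\sup_g\sum_ig(z_i)$, where $g$ runs through the functions $Ph-6Ph^2-h$ with
$h\in\cH$. These satisfy the assumptions of Lemma~\ref{lem:mgf}. With
$\varphi(s):=s-3s^2$ we find
\[
 \tilde g\le g+2h^2+2Ph^2=P\bigl(\varphi(h)-h^2\bigr)-\varphi(h)-h^2 .
\]
Lemma~\ref{lem:mgf} and Jensen's inequality thus give
\[
 \ln\E\eul^S\le\E\sup_{h\in\cH}\sum_{i=1}^n
 \Bigl(\bigl[\varphi(h(z_i'))-\varphi(h(z_i))\bigr]-h(z_i')^2-h(z_i)^2\Bigr).
\]
Exchanging $z_i$ and $z_i'$ preserves the joint law and only changes the sign of the $i$-th
square bracket. We may therefore multiply this bracket by $\xi_i$. Splitting the supremum
into its primed and unprimed parts then yields
\begin{equation}\label{eq:symm}
 \ln\E\eul^S\le2\,\E\sup_{h\in\cH}\sum_{i=1}^n\bigl(\xi_i\varphi(h(z_i))-h(z_i)^2\bigr)
 \le2\,\E\sup_{w\in A}\Bigl(\langle\xi,w\rangle-\frac{|w|^2}4\Bigr),
\end{equation}
where $A:=\{(\varphi(h(z_i)))_{i\le n}:h\in\cH\}\subset\R^n$. In the last step we used that
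$\varphi$ is $2$-Lipschitz on $[-\frac16,\frac16]$ and $\varphi(0)=0$.

\medskip\noindent\textbf{Chaining.}
We fix $D$ and define, for $j\ge0$,
\[
 k_j:=2^jm,\qquad
 d_j:=2\sqrt n\,\Bigl(e_{k_j}(\cH,D)+b\,k_j^{-\frac1{2\gamma}}\Bigr).
\]
Then $d_j\to0$, since bounded subsets of $\R^n$ are totally bounded. As $\varphi$ is
$2$-Lipschitz, there are sets $A_j\subset A$ with at most $2^{k_j-1}$ elements such that
every $w\in A$ has a $w_j\in A_j$ with $|w-w_j|\le d_j$. Put $A_{-1}:=\{0\}$ and, reading
$0/0$ as $0$,
\[
 W_j:=\max_{u\in A_j-A_{j-1}}\frac{|\langle\xi,u\rangle|}{|u|},\qquad j\ge0 .
\]
The set of differences $A_j-A_{j-1}$ has at most $4^{k_j}/2$ elements. By
\eqref{eq:hoeffding} and a union bound,
\[
 \E_\xi W_j^2\le\int_0^\infty\min\bigl\{1,4^{k_j}\eul^{-s/2}\bigr\}\,\mathrm ds
 =2k_j\ln4+2\le5k_j .
\]
In particular, $\E_\xi(W_j+W_{j+1})\le6\sqrt{k_j}$. Writing
$w=w_0+\sum_{j\ge1}(w_j-w_{j-1})$, we obtain
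\[
 \langle\xi,w\rangle\le W_0(|w|+d_0)+\sum_{j\ge1}W_j(d_j+d_{j-1})
 =W_0|w|+\sum_{j\ge0}(W_j+W_{j+1})d_j .
\]
Since $W_0|w|-|w|^2/4\le W_0^2$, it follows that
\begin{equation}\label{eq:chain}
 \E_\xi\sup_{w\in A}\Bigl(\langle\xi,w\rangle-\frac{|w|^2}4\Bigr)
 \le5m+6\sum_{j\ge0}\sqrt{k_j}\,d_j .
\end{equation}
The right-hand side no longer involves the sets $A_j$, and it is linear in the entropy
numbers. We average it over $D$. The assumption on $\cH$ and
$\sqrt n\,b\le m^{\frac{1+\gamma}{2\gamma}}$ give
\[
 \sqrt{k_j}\;\E\,d_j\le4\sqrt n\,b\,k_j^{-\frac{1-\gamma}{2\gamma}}
 \le4m\,2^{-j\frac{1-\gamma}{2\gamma}} .
\]
Together with \eqref{eq:symm} and \eqref{eq:chain} this shows $\ln\E\eul^S\le c_\gamma m$
for $c_\gamma:=10+48\sum_{j\ge0}2^{-j\frac{1-\gamma}{2\gamma}}<\infty$.
\end{proof}

\subsection{Proofs for Section \ref{sec:stat} -- Theorem \ref{thm:main}}

Below, $\lesssim$ hides a factor that depends only on the constants in the assumptions on
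$L$, $P$, and $F$, and the same is true for the constants $K_0,K_1,\dots$ By (LP), every
measurable $f$ satisfies
\[
 h_{\hat f}\le h_f\le L\circ f,\qquad |h_{\hat f}|\le B,\qquad
 Ph_{\hat f}=\RP(\hat f)-\RB\ge0 .
\]

\begin{proof}[Proof of Theorem \ref{thm:main}]
We fix $n$ and define
\[
 \eps:=n^{-\alpha}\le1,\qquad \rho:=\eps^{-\frac{1-\beta}{2\beta}}\ge1,\qquad
 N:=n\eps^{2-\vt}.
\]
Comparing exponents shows $\rho^{\zeta q}\eps^{-1}=n^{\alpha/\alpha_1}$ and
$(\rho^2\eps^{-\vt})^\gamma\eps^{\vt-2}=n^{\alpha/\alpha_2}$. Hence $\alpha\le\alpha_1$ and
$\alpha\le\alpha_2$ give
\begin{equation}\label{eq:scales}
 \rho^{\zeta q}\le n\eps\qquad\text{and}\qquad 1\le(\rho^2\eps^{-\vt})^\gamma\le N .
\end{equation}

\medskip\noindent\textbf{Step 1: The comparator.}
By \eqref{eq:dense} and \eqref{eq:AE} with $\lambda=\eps^{1/\beta}$, some $f_0\in F$
satisfies $\eps^{1/\beta}\norm{f_0}_F^2+Ph_{f_0}\le2c_\beta\eps$. Thus
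\begin{equation}\label{eq:f0}
 \norm{f_0}_F\le\sqrt{2c_\beta}\,\rho\qquad\text{and}\qquad
 0\le Ph_{\hat f_0}\le Ph_{f_0}\le2c_\beta\eps .
\end{equation}
If $\zeta<1$, then \eqref{eq:exact} and $\RP(f_0)\le B+2c_\beta$ show
$\norm{f_0}_{L_q(P_X)}\lesssim1$. For every $\zeta\in(0,1]$, the embedding
\eqref{eq:embedding} therefore gives $\norm{f_0}_{L_\infty(P_X)}\lesssim\rho^\zeta$. By
\eqref{eq:growth} and \eqref{eq:scales} we conclude that, $P$-almost surely,
\[
 h_{f_0}\le L\circ f_0\lesssim\rho^{\zeta q}\le n\eps .
\]
The function $u:=h_{f_0}-h_{\hat f_0}$ satisfies $0\le u\le L\circ f_0$ and
$Pu\lesssim\eps$, so $Pu^2\lesssim n\eps^2$. Using \eqref{eq:variance} and $N\ge1$, we get
\[
 Ph_{f_0}^2\le2Pu^2+2Ph_{\hat f_0}^2\lesssim n\eps^2+\eps^\vt\le2n\eps^2 .
\]
For a sufficiently large constant $K_1$, the function $v:=h_{f_0}/(K_1n\eps)$ thus
satisfies $v\le1$ almost surely, $Pv\le1/n$, and $Pv^2\le1/n$. Now \eqref{eq:exp} gives
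$\E\exp(nP_Dv)\le(1+2/n)^n\le\eul^2$. By Markov's inequality we have, with probability at
least $1-\eul^{-\tau}$,
\begin{equation}\label{eq:step1}
 P_Dh_{f_0}\le K_1(2+\tau)\,\eps .
\end{equation}

\medskip\noindent\textbf{Step 2: A ball of radius $r$.}
Let $r>0$, and let $F_r$ be a countable dense subset of $rB_F$. We apply
Proposition~\ref{prop:uniform} to
\[
 \cH:=\{\eta h_{\hat f}:f\in F_r\},\qquad\text{where}\quad
 \eta:=\frac{\eps^{1-\vt}}{6B+12V}.
\]
These functions take values in $[-\frac16,\frac16]$. Let $\ell>0$ be a Lipschitz constant
of $L$ on $[-M,M]$. Then $|h_{\hat f}-h_{\hat g}|\le\ell|f-g|$ pointwise, so by
\eqref{eq:entropy} we may take $b:=\eta\ell ra$. By \eqref{eq:scales},
\[
 nb^2\lesssim(r/\rho)^2\,N\,\rho^2\eps^{-\vt}\le(r/\rho)^2N^{\frac{1+\gamma}\gamma},
 \qquad\text{and hence}\qquad (nb^2)^{\frac\gamma{1+\gamma}}\lesssim(r/\rho)^\kappa N .
\]
We divide \eqref{eq:uniform} by $n\eta$ and use $(n\eta)^{-1}\lesssim\eps/N$ and
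$N,\tau\ge1$. With probability at least $1-\eul^{-\tau}$, all $f\in F_r$ then satisfy
\[
 Ph_{\hat f}-P_Dh_{\hat f}-6\eta Ph_{\hat f}^2\lesssim\bigl(\tau+(r/\rho)^\kappa\bigr)\eps .
\]
Moreover, the variance bound \eqref{eq:variance} gives
$6\eta Ph_{\hat f}^2\le\frac12\eps^{1-\vt}(Ph_{\hat f})^\vt\le\frac12(\eps+Ph_{\hat f})$.
Since $h_{\hat f}\le h_f$, we obtain on the same event
\begin{equation}\label{eq:step2}
 Ph_{\hat f}\le2P_Dh_f+K_2\bigl(\tau+(r/\rho)^\kappa\bigr)\eps
\end{equation}
for all $f\in F_r$. Both sides are continuous in $f\in F$, the left one by dominated
convergence. Hence \eqref{eq:step2} holds on this event for all $f\in rB_F$.

\medskip\noindent\textbf{Step 3: Conclusion.}
We take $D\mapsto t_D$ from Lemma~\ref{lem:compare} with $s:=\sqrt{2c_\beta}\,\rho$. This
map does not depend on $\tau$. Since $f_0\in sB_F$, we almost surely have
\[
 P_Dh_{f_{D,t_D}}\le P_Dh_{f_0}+2\eps\qquad\text{and}\qquad
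 \norm{f_{D,t_D}}_F\le r:=\cmul(s+2\cadd).
\]
Note that $r/\rho\lesssim\cmul(1+\cadd/\rho)=\sigma$. With probability at least
$1-2\eul^{-\tau}$, both \eqref{eq:step1} and \eqref{eq:step2} hold, and then
\[
 \RP(\hat f_{D,t_D})-\RB
 \le2K_1(2+\tau)\eps+4\eps+K_2\bigl(\tau+(r/\rho)^\kappa\bigr)\eps
 \le K_0(\tau+\sigma^\kappa)\eps
\]
for a suitable $K_0\ge1$. This is \eqref{eq:strong}. A weighted geometric mean of two
positive numbers is at most their sum, so $K_0\sigma^\kappa\le K_0^{1/(1-\kappa)}+\sigma$.
In addition, $\sigma\eps=\cmul\eps+\cmul\cadd\,\eps^{\frac{1+\beta}{2\beta}}$. As
$\cmul,\tau\ge1$, this gives \eqref{eq:main} with $K:=K_0+K_0^{1/(1-\kappa)}+2$.

Finally, clearing denominators shows that $\alpha_2\le\alpha_1$ is equivalent to
\eqref{eq:range}, and \eqref{eq:range} holds whenever $\zeta q\le2\gamma$.
\end{proof}

\begin{remark}
The theorem only asserts that a suitable $t_D$ exists. The conditions \eqref{eq:select}
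defining it above involve $\alpha$, $\beta$, and $c_\beta$, whereas those in the proof of
\cite{SLS} do not involve $c_\beta$. This feature can be recovered as follows. Put
$\lambda:=\eps/\rho$. Apply Step~2 for each integer $k\ge1$, with $r=k\rho$ and with
$\tau+\ln(k^2+k)$ in place of $\tau$. The exceptional probabilities add up to
$\eul^{-\tau}$. Since $\kappa<1$, there is a $K_3$ with
$K_2(\ln(k^2+k)+k^\kappa)\le K_3+2(k-1)$ for all $k$. Choosing
$k=\lfloor\norm f_F/\rho\rfloor+1$, we get with probability at least $1-\eul^{-\tau}$
\[
 Ph_{\hat f}\le2\bigl(P_Dh_f+\lambda\norm f_F\bigr)+(K_2\tau+K_3)\eps,\qquad f\in F .
\]
Next, apply part a) of Lemma~\ref{lem:compare} to an $\eps$-minimizer of
$\RD(f)+\cmul\lambda\norm f_F$. As in part b), this yields a measurable $t_D$ that almost
surely satisfies
\[
 \RD(f_{D,t_D})+\lambda\norm{f_{D,t_D}}_F
 \le\inf_{f\in F}\bigl(\RD(f)+\cmul\lambda\norm f_F\bigr)+2\lambda\cmul\cadd+2\eps .
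\]
This condition does not involve $c_\beta$. Inserting $f=f_0$ and using \eqref{eq:f0} and
\eqref{eq:step1}, we obtain the bound \eqref{eq:main} with a larger $K$ and a factor $4$ in
its last term. This again implies \cite[Theorem~9]{SLS}.
\end{remark}

\end{document}
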